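\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aw}{\hat A^{\mathrm{weak}}}
\newcommand{\As}{\hat A^{\mathrm{strong}}}
\newcommand{\pf}[1]{\bigskip\noindent{\em\underline{Proof of #1}}\par\smallskip}

\title{Minimax Rates for the Time-Dependent AUC of Weak and Strong
Monotone Markers under Interval Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the time-dependent ROC curve (AUC) can be estimated consistently
from interval censored data, and simulations suggest that the error depends on
the strength of the marker. In this paper, we determine the best possible rate
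as a function of that strength. We assume that the inspection times are well
separated, independent of the event time and marker, and locally have a density
bounded above and below. We also assume that the event probability stays away
from $0$ and $1$, and that the marker acts monotonically, for example through a
monotone likelihood ratio. If the event time has a bounded density, the local
minimax rate at a time where the AUC equals $a$ is
$\{(a-\frac12)(1-a)/n\}^{1/3}+n^{-1/2}$; we also find the rate under every
higher degree of smoothness. If that density is bounded below as well, the
minimax integrated error of the AUC curve passes through the orders $n^{-1/2}$,
$\rho^{1/5}n^{-2/5}$, $\rho(1-\rho)^{2/3}n^{-1/3}$ and $n^{-1}$ as the absolute
Spearman correlation $\rho$ grows from $0$ to $1$. The lower bounds are attained
by estimators that do not know the strength of the marker.
\end{abstract}

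\section{Introduction}

The time-dependent ROC curve of \cite{heagerty} describes how well a marker $M$
separates the patients whose event time $T$ is at most $t$ from the others. The
area under it, $\AUC_t$, is the usual summary. Events such as tumor progression
are detected only at clinic visits, so $\AUC_t$ must often be estimated from
interval censored data.

Several estimators are available. \cite{lima} keep the patients whose status at
$t$ is known, and \cite{jac} use an illness-death model. \cite{wu} fit the joint
distribution of $(T,M)$ by a tensor spline sieve and prove that the resulting
ROC and AUC estimators are consistent. Later proposals include \cite{diaz} and
\cite{beyene}. Optimal rates have been studied mainly for distribution
functions. For current status data the basic rate is $n^{-1/3}$ \citep{gw}, also
with competing risks \citep{gmw}, and \cite{plancade} gives the minimax rates
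for a smooth conditional distribution function given a covariate. Those rates do
not depend on the association between $T$ and $M$, and we know of no rate for
the AUC under interval censoring that does.

The numerical work of \cite{wu} suggests that the association matters. Their
bias tends to be larger in the scenarios with an AUC of about $0.9$, and they
suspect that the cause is choosing the knots for $T$ and for $M$ separately.
Their clinical example lies at the other extreme, with estimates of $0.50$ and
$0.55$. This raises the question of how well any method can do for very strong
and very weak markers.

In this paper, we answer that question up to constant factors. We assume that
the visits are independent of $(T,M)$, well separated, and have a density
bounded above and below near the time of interest. We assume that the event
probability there stays away from $0$ and $1$. We also assume that larger
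markers go with earlier events, in senses (A4 and A6 below) implied by a
monotone likelihood ratio. No smoothness in the marker is needed.

Suppose first that the joint distribution function has H\"older smoothness
$s\ge1$ in time. Theorem~\ref{thm:1} shows that near a value $\AUC_t=a$ the
minimax absolute error has order
\begin{equation}\label{eq:r}
r_n(a)=\min\left\{\Big(\frac{a-1/2}{n}\Big)^{1/3}+n^{-1/2},\ \
\Big(\frac{1-a}{n}\Big)^{s/(2s+1)}+n^{-s/(s+1)}\right\}.
\end{equation}
For fixed $a\in(1/2,1)$ this is the expected rate $n^{-s/(2s+1)}$. What is new
is the behavior toward the two ends. The rate is parametric for a useless
marker, and for a perfect marker it is faster than parametric once $s>1$. One
estimator, and one honest confidence interval, attain (\ref{eq:r}) for all $a$
at once. An example shows that the gain for weak markers is lost if we only
assume that the hazard increases with the marker.

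Suppose next that $T$ has a density bounded above and below, with no further
smoothness. Let $\rho$ be the Spearman correlation of $M$ and $-T$.
Theorem~\ref{thm:2} shows that the minimax integrated absolute error for the
curve $t\mapsto\AUC_t$ has order
\begin{equation}\label{eq:R}
R_n(\rho)=\min\left\{\rho n^{-1/3}+\rho^{1/5}n^{-2/5}+n^{-1/2},\ \
(1-\rho)^{2/3}n^{-1/3}+n^{-1}\right\}.
\end{equation}
Table~\ref{tab:1} lists the four regimes. Again one estimator attains them all.

\begin{table}[htbp]
\centering
\caption{Order of the minimax integrated error of the AUC curve}\label{tab:1}
\smallskip
\begin{tabular}{lc}
\hline
Strength of the marker & $R_n(\rho)$\\
\hline
$0\le\rho\le n^{-1/2}$ & $n^{-1/2}$\\
$n^{-1/2}\le\rho\le n^{-1/12}$ & $\rho^{1/5}n^{-2/5}$\\
$n^{-1/12}\le\rho\le1-n^{-1}$ & $\rho(1-\rho)^{2/3}n^{-1/3}$\\
$1-n^{-1}\le\rho\le1$ & $n^{-1}$\\
\hline
\end{tabular}
\end{table}

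Section 2 defines the estimators, and Section 3 discusses the scope of the
results. The precise conditions and statements follow, and the proofs come last.

\section{Methods}

\subsection{The Data and the AUC}

Let $F$ be the joint distribution function of $(T,M)$, with continuous margins
$F_1$ and $F_2$. For each of $n$ independent patients we observe $M$, two visit
times $U<V$, and which of $T\le U$, $U<T\le V$ and $T>V$ occurred.

We put the origin of time at the time of interest. We take the unit of time so
small that $J=[-2,2]$ contains at most one of $U$ and $V$, and that all of
$[-4,4]$ is admissible for $T$. This is possible at any interior time when $V-U$
is bounded away from zero, as in \cite{wu}. For a patient with a visit in $J$,
let $W$ be its time and let $\Delta=1_{[T\le W]}$. The curve is estimated on
$I=[-1,1]$, and $\|\cdot\|$ is the norm of $L_1(I)$. The constants
$s,\kappa,g_0$ used below are those of the regularity conditions.

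Let $(T',M')$ be an independent copy of $(T,M)$, and define
\[
D(t)=\Pr(T\le t<T',\,M<M'),\qquad
\psi(q)=E\big[1_{[F_1(T)\le q]}\{F_2(M)-\tfrac12\}\big].
\]
With $q=F_1(t)$ we have $\Pr(T\le t,M>M')=\psi(q)+q/2$ and
$\Pr(T\le t,T'\le t,M>M')=q^2/2$. Hence
\begin{equation}\label{eq:auc}
\AUC_t=\Pr(M>M'\mid T\le t<T')
=1-\frac{D(t)}{q(1-q)}=\frac12+\frac{\psi(q)}{q(1-q)}.
\end{equation}
Since $\rho=-12\,\mathrm{cov}\{F_1(T),F_2(M)\}$, integration over $q$ gives
\begin{equation}\label{eq:rho}
\int_0^1\psi(q)\,dq=\frac{\rho}{12},\qquad \int D\,dF_1=\frac{1-\rho}{12}.
\end{equation}
Let $\mathcal D=\{T<T',M<M'\}$, an event on which the marker orders the pair
wrongly. The last integral equals $E[\{F_1(T')-F_1(T)\}1_{\mathcal D}]$.
Exchanging the roles of $T$ and $M$ changes neither $\rho$ nor $\mathcal D$, so
\begin{equation}\label{eq:swap}
E\big[\{F_2(M')-F_2(M)\}1_{\mathcal D}\big]=(1-\rho)/12.
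\end{equation}

\subsection{Estimating the AUC at a Fixed Time}

As in \cite{lima}, we compare patients known to be cases with patients known to
be controls. We remove the resulting bias by extrapolating to time $0$ from
each side.

Let $p=\lceil s\rceil$ and $0<h\le1$. Cut each of $[-h,0)$ and $(0,h]$ into $2p$
equal intervals and keep every second one. Let $N$ be the smallest number of
visits in a kept interval. Using the visit times only, form $N$ disjoint groups
on each side, each with one patient from each of the $p$ kept intervals. The
visit times in a group are the nodes of a Lagrange interpolation. Give each
patient $1/N$ times the value at $0$ of his or her basis polynomial. Call these
weights $\alpha_i$ on the left and $\beta_j$ on the right, and set
\begin{equation}\label{eq:ah}
\hat a_h=\frac{\sum_{i,j}\alpha_i\beta_j\Delta_i(1-\Delta_j)1_{[M_i>M_j]}}
{\sum_i\alpha_i\Delta_i\ \sum_j\beta_j(1-\Delta_j)},
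\end{equation}
truncated to $[1/2,1]$. If (\ref{eq:ah}) is undefined, set $\hat a_h=1$.

To choose $h$, split the sample into thirds. Let $h_0=n^{-1/(s+1)}$, and let
$h_*$ be the constant of Lemma~\ref{lem:1}. From the first and the second third,
respectively, compute
\[
\tilde\eps=\max(\hat a_{h_*}-\tfrac12,\ n^{-1/2}),\qquad
\tilde\eta=\max(1-\hat a_{h_0},\ h_0^s).
\]
The estimator $\hat a$ of $\AUC_0$ is (\ref{eq:ah}), computed from the last
third with bandwidth
\[
\hat h=\min\{h_*,\max(h',h'')\},\qquad
h'=\{\tilde\eta/(n\tilde\eps^2)\}^{1/3},\qquad h''=(\tilde\eta/n)^{1/(2s+1)}.
\]

\subsection{Estimating the AUC Curve}

Split the sample into quarters. From the first quarter compute the empirical
distribution function $\hat F_2$ of the marker. From the same quarter compute
$\hat F_1$ by averaging $\Delta$ over each of $\lceil n^{1/3}\rceil$ equal cells
of $J$. Use $1/2$ for an empty cell, and truncate to $[\kappa,1-\kappa]$. The
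second quarter is used for two estimators, one for each formula in
(\ref{eq:auc}).

\emph{Weak markers.} Monotone dependence makes $\psi$ concave, so we fit a
concave function of $\hat F_1$. For $0\le j\le\lceil\log_2\sqrt n\,\rceil$ put
$\eps_j=2^jn^{-1/2}$ and $\delta_j=2^{j/5}n^{-1/2}$. Consider the concave
functions on $[\kappa,1-\kappa]$ with values in $[0,\eps_j/6]$ and Lipschitz
constant at most $\eps_j/(6\kappa)$. Let $\mathcal N_j$ be a smallest
$\delta_j$-net within this class for the supremum norm, and let
$\pi_j=\log|\mathcal N_j|+j+1$. Let $\hat\psi$ minimize
\[
\sum_{i:W_i\in J}\big[\Delta_i\{\hat F_2(M_i)-\tfrac12\}
-\varphi\{\hat F_1(W_i)\}\big]^2+22\pi_j
\]
over $j$ and $\varphi\in\mathcal N_j$. Put
$\Aw=\frac12+\hat\psi(\hat F_1)/\{\hat F_1(1-\hat F_1)\}$.

\emph{Strong markers.} Here we count wrongly ordered pairs, using a time window
that depends on the two markers. Let $c_0=g_0/30$. For $1\le K\le c_0n$ and
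$m<m'$ put
\[
k(m,m')=\big\lceil K\{\hat F_2(m')-\hat F_2(m)\}+\sqrt K\,\big\rceil\le3c_0n.
\]
Let $\Omega$ be the event that $[-2,-1]$ and $(1,2]$ each contain at least
$3c_0n$ visits. Given $t\in I$, label the patients with $W\le t$ by
$-1,-2,\dots$ and those with $W>t$ by $1,2,\dots$, in order of the distance of
$W$ from $t$. On $\Omega$ define
\begin{equation}\label{eq:DK}
\hat D_K(t)=\sum_{i,j\ge1}\Delta_{-i}(1-\Delta_j)1_{[M_{-i}<M_j]}
\frac{1_{[\max(i,j)\le k(M_{-i},M_j)]}}{k(M_{-i},M_j)^2},
\end{equation}
and off $\Omega$ put $\hat D_K=0$.

We select $K$ in the manner of \cite{gl}. For $0\le l\le\lceil\log_2n\rceil+1$
let $K_l=c_0n2^{-l/3}$, $\hat D_{(l)}=\hat D_{K_l}$ and $v_l=2^{2l/3}/n$. Put
\[
S_j=\max_{l\ge j}\big(\|\hat D_{(j)}-\hat D_{(l)}\|-v_l\big)_+ .
\]
Let $\hat D$ be the $\hat D_{(j)}$ for which $S_j+v_j$ is smallest, and put
$\As=1-\hat D/\{\hat F_1(1-\hat F_1)\}$.

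Finally, compute an independent copy $\hat D'$ of $\hat D$ from the last two
quarters. The estimator $\hat A$ of the curve is $\Aw$ if
$\|\hat D'\|\ge\kappa/6$, and $\As$ otherwise.

\section{Concluding Remarks}

We have found how far the consistency theorem of \cite{wu} for the AUC can be
improved when the marker is monotone and the visit times are continuous. At the
level of rates, a very strong marker is easier to assess than a moderate one.
When $s=1$, the constants in our conditions on $(T,M)$ involve only the margin
of $T$. The upper bounds therefore hold uniformly over the Clayton family used
in their simulations, however strong the dependence. Estimator (\ref{eq:DK})
agrees with their suggestion that the two directions should not be smoothed
separately, since its time window grows with the distance between the marker
ranks.

The error of an AUC is at most the uniform error of its ROC curve, so our lower
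bounds also apply to ROC curves. We do not prove matching upper bounds for them.
Our constants are not optimized, $s$ is taken as known, and we make no claim
about performance in small samples. Unlike \cite{wu}, we do not bound the joint
density below, because a uniform bound would keep the AUC away from $1$.

\section*{Asymptotic Properties}

Fix $s\ge1$, $0<\kappa\le1/8$, $0<g_0\le g_1<\infty$ and $L\ge L_0(s)$. Here
$L_0(s)\ge16$ is large enough to accommodate the examples in the lower bounds.
Throughout, $n\ge n_0$. The positive constants $n_0,c,C,C_0,C_1$ depend only on
$(s,\kappa,g_0,g_1,L)$, and $c$ and $C$ may change from line to line.

\subsection*{Regularity Conditions:}
\begin{enumerate}[{A}1.]
\item $(U,V)$ is independent of $(T,M)$, at most one of $U,V$ lies in $J$, and
the subdensity of $W$ lies between $g_0$ and $g_1$ on $J$.
\item $F_1$ and $F_2$ are continuous, and $\kappa\le F_1\le1-\kappa$ on $J$.
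\item For every $m$, the derivatives of $F(\cdot,m)$ of orders $1,\dots,p-1$ are
bounded by $L$ on $J$. The derivative of order $p-1$ is H\"older on $J$ with
exponent $s-p+1$ and constant $L$.
\item For every $m$, both $\Pr(M>m\mid T\le t)$ and $\Pr(M>m\mid T>t)$ are
nonincreasing in $t$ wherever they are defined.
\item On $J$, $T$ has a density between $1/L$ and $L$.
\item $E\{F_2(M)\mid T=t\}$ is nonincreasing in $t$.
\end{enumerate}

For $s=1$, A3 only says that $T$ has a density at most $L$ on $J$. Condition A4
is left and right tail monotonicity \citep[Section 5.2]{nelsen}. We say that a
law has a \emph{monotone likelihood ratio} (MLR) if its density satisfies
$f(t,m')f(t',m)\ge f(t,m)f(t',m')$ for $t<t'$ and $m<m'$. Then $M$ given $T=t$
is stochastically decreasing in $t$, so A4 and A6 hold. Cox models with an
increasing marker effect are MLR, and so are Gaussian and positively dependent
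Clayton copulas with the marker suitably oriented.

Fix any law of $(U,V)$ that satisfies A1. Let $\mathcal P$ be the set of laws of
$(T,M)$ satisfying A2--A4, and $\mathcal Q$ the set satisfying A2, A5 and A6.
The lower bounds hold even if the law of $(U,V)$ is known. The first three
lemmas give the upper bounds, and the fourth is the tool for the lower bounds.

\begin{lem}\label{lem:1}
Suppose that A1--A4 hold, and write $a=\AUC_0$, $\eps=a-1/2$ and $\eta=1-a$.
Then $\eps\ge0$. There are constants $C_0\ge1$ and $0<h_*\le1/(4C_0)$ such that,
for $0<h\le h_*$,
\[
E\big\{|\hat a_h-a|-C_0\min(h^s,\eps h)\big\}_+^2
\le C\left\{\frac{\eta}{nh}+\frac1{(nh)^2}\right\}.
\]
\end{lem}

\begin{lem}\label{lem:2}
Suppose that A1, A2, A5 and A6 hold. Then $0\le\psi\le\rho/6$ and
\[
E\|\Aw-\AUC\|\le C\big(\rho n^{-1/3}+\rho^{1/5}n^{-2/5}+n^{-1/2}\big).
\]
\end{lem}

\begin{lem}\label{lem:3}
Suppose that A1, A2 and A5 hold. Then, whatever the copula of $(T,M)$,
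\[
E\|\hat D-D\|+E\|\As-\AUC\|\le C\big\{(1-\rho)^{2/3}n^{-1/3}+n^{-1}\big\}.
\]
\end{lem}

A \emph{stratified law} with distribution functions $G_1,\dots,G_\ell$ is one
under which $M$ is uniform on $(0,\ell]$, and $T$ given $M=m$ has distribution
function $G_{\lceil m\rceil}$.

\begin{lem}\label{lem:4}
Suppose that A1 holds. Consider two stratified laws whose continuous
distribution functions $G_j$ and $\tilde G_j$ agree outside $J$. If, with
$0/0=0$,
\[
\frac{ng_1}{\ell}\sum_{j=1}^{\ell}\int_J
\frac{\{G_j(u)-\tilde G_j(u)\}^2}{\min\{G_j(u)-G_j(-2),\,G_j(2)-G_j(u)\}}\,du
\le\frac18,
\]
then the two laws of the observed sample are at total variation distance at most
$1/2$.
\end{lem}

\begin{thm}\label{thm:1}
Suppose that A1 holds, and let $r_n$ be given by (\ref{eq:r}).
\begin{enumerate}[(i)]
\item For every law in $\mathcal P$, $E|\hat a-\AUC_0|\le C_1r_n(\AUC_0)$.
\item For every $a\in[1/2,1]$ and every estimator $\check a$, some MLR law in
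$\mathcal P$ has $|\AUC_0-a|\le r_n(a)$ and $E|\check a-\AUC_0|\ge c\,r_n(a)$.
\item Let $0<\alpha<1/4$. The convex hull of
$\{b\in[1/2,1]:|\hat a-b|\le C_1r_n(b)/\alpha\}$ covers $\AUC_0$ with
probability at least $1-\alpha$ under every law in $\mathcal P$. Its expected
length is at most $C_\alpha r_n(\AUC_0)$. Conversely, for every $a\in[1/2,1]$,
any interval with this coverage has expected length at least $c_\alpha r_n(a)$
under some law in $\mathcal P$ with $|\AUC_0-a|\le r_n(a)$.
\end{enumerate}
\end{thm}

\begin{prop}\label{prop:1}
There are two laws satisfying A2 and A3 with the following properties. Under
each, the conditional hazard of $T$ is nondecreasing in the marker at all times,
and $0\le\AUC_0-1/2\le Cn^{-s/(2s+1)}$. Under A1, every estimator of $\AUC_0$
has mean absolute error at least $cn^{-s/(2s+1)}$ for one of them. Hence A4
cannot be replaced by ordered hazards in Theorem~\ref{thm:1}(i).
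\end{prop}

\begin{thm}\label{thm:2}
Suppose that A1 holds, and let $R_n$ be given by (\ref{eq:R}).
\begin{enumerate}[(i)]
\item For every law in $\mathcal Q$, $E\|\hat A-\AUC\|\le CR_n(\rho)$.
\item For every $\eps\in[n^{-1/2},1/2]$ and every estimator $\check A$, some MLR
law in $\mathcal Q$ has $\rho\le\eps$ and $E\|\check A-\AUC\|\ge cR_n(\eps)$.
\item For every $\eta\in[n^{-1},1/2]$ and every estimator $\check A$, some MLR
law in $\mathcal Q$ has $\rho\ge1-\eta$ and
$E\|\check A-\AUC\|\ge cR_n(1-\eta)$.
\end{enumerate}
\end{thm}

\section*{Technical Proofs}

Every subsample has size proportional to $n$, so splitting affects only the
constants. The lower bounds use the methods of Le Cam and Assouad
\citep[Chapter 2]{tsybakov}. If two laws of the sample are at total variation
distance at most $1/2$, then for any statistic $\check a$ and numbers
$a,\tilde a$,
\begin{equation}\label{eq:lecam}
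E|\check a-a|+\tilde E|\check a-\tilde a|\ge|a-\tilde a|/2 .
\end{equation}
For a law with two strata, write $G_1=F_1-\Psi$ and $G_2=F_1+\Psi$. Then
$\psi\{F_1(t)\}=\Psi(t)/4$, and (\ref{eq:auc}) becomes
\begin{equation}\label{eq:two}
\AUC_t=\frac12+\frac{\Psi(t)}{4F_1(t)\{1-F_1(t)\}}.
\end{equation}
Fix a smooth, odd, nondecreasing function $\sigma$ with $\sigma=1$ on
$[1,\infty)$. Put $\theta=s/(2s+1)$.

\pf{Theorem \ref{thm:1}}

(i) In the notation of Lemma~\ref{lem:1}, let $\eps_n=\max(\eps,n^{-1/2})$ and
$\eta_n=\max(\eta,h_0^s)$. Note that $h_0^s=1/(nh_0)$ and
$\min\{(\eps_n/n)^{1/3},(\eta_n/n)^\theta\}\le r_n(a)$. We first show that
\begin{equation}\label{eq:pilot}
E(\tilde\eps/\eps_n)^b\le C\quad\text{and}\quad E(\tilde\eta/\eta_n)^b\le C
\qquad\text{for }|b|\le1.
\end{equation}
By Jensen's inequality it is enough to treat $b=\pm1$.

Lemma~\ref{lem:1} with $h=h_*$ gives $E\tilde\eps\le C\eps_n$. If
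$\eps\le n^{-1/2}$, then $\eps_n/\tilde\eps\le1$. Otherwise Chebyshev's
inequality gives $\Pr(\tilde\eps<\eps/2)\le C/(n\eps^2)$, so
$E(\eps_n/\tilde\eps)\le2+C/(\eps\sqrt n)\le C$.

Lemma~\ref{lem:1} with $h=h_0$ gives $E\tilde\eta\le C\eta_n$. If
$\eta\le4C_0h_0^s$, then $\eta_n/\tilde\eta\le4C_0$. Otherwise
$\Pr(\tilde\eta<\eta/2)\le Ch_0^s/\eta$, so $E(\eta_n/\tilde\eta)\le2+C$. This
proves (\ref{eq:pilot}).

Let $v=\{\tilde\eta/(n\hat h)\}^{1/2}$. If $\hat h\le h'$ then
$\tilde\eps\hat h\le v$, and if $\hat h\le h''$ then $\hat h^s\le v$. One of the
two always holds. Also $\hat h\ge h_0$, so $1/(n\hat h)\le\eta_n$. By
Lemma~\ref{lem:1},
\[
E(|\hat a-a|\mid\tilde\eps,\tilde\eta)
\le C\{1+\eps_n/\tilde\eps+(\eta_n/\tilde\eta)^{1/2}\}\,v.
\]
Since $h',h''\le1$, we have $\hat h\ge h_*\max(h',h'')$. Therefore
\[
v\le C\min\{(\tilde\eps/n)^{1/3},(\tilde\eta/n)^\theta\}
\le Cr_n(a)\{(\tilde\eps/\eps_n)^{1/3}+(\tilde\eta/\eta_n)^\theta\}.
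\]
Multiply out and take expectations. The two pilot estimates are independent and
all exponents lie in $[-1,1]$, so (\ref{eq:pilot}) gives (i).

\medskip
(ii) Let $r=r_n(a)\le1$, $\eps=a-1/2$ and $\eta=1-a$. Let $\gamma$ be the point
of $[r/2,1-r/2]$ nearest to $2a-1$. Then $\gamma\ge\max(\eps,r/2)$,
$1-\gamma\ge\max(\eta,r/2)$ and $|(1+\gamma)/2-a|\le r/4$. Each of the two sums
in (\ref{eq:r}) is at most twice its larger term. This gives $nr^3\le8\gamma$
and $nr^{2+1/s}\le8(1-\gamma)$. As $r^3\le r^{2+1/s}$, we obtain
\begin{equation}\label{eq:budget}
nr^3\le16\gamma(1-\gamma),\qquad nr^{2+1/s}\le8(1-\gamma).
\end{equation}
For a small constant $c_1$, put
\[
\delta=c_1r,\qquad h=\max(\delta/\gamma,\delta^{1/s})\le\tfrac12,\qquad
\lambda=\delta/(\gamma h)\le1.
\]
Fix a smooth even density $f_0$ on $[-4,4]$ that vanishes on $[-1,1]$ and gives
mass $1/4$ to $[1,2]$. Let $f=\lambda/8+(1-\lambda)f_0$ on $[-4,4]$. For $i=1,2$
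let $P_i$ be the law with two strata and densities
\[
G_1'(t)=f(t)\{1+\gamma\sigma(t/(ih))\},\qquad
G_2'(t)=f(t)\{1-\gamma\sigma(t/(ih))\}.
\]
The ratio $G_2'/G_1'$ is nonincreasing, so $P_i$ is MLR. The density of $T$ is
$f$, so $F_1(0)=1/2$ and $F_1(J)=[1/4,3/4]$. The function $\sigma(t/(ih))$
varies only where $f=\lambda/8$. Its contribution to the bounds in A3 is
therefore at most a multiple of $\gamma\lambda h^{1-s}=\delta h^{-s}\le1$, the
multiple depending only on $s$. Hence $P_i\in\mathcal P$.

Let $c_\sigma=\int_0^1(1-\sigma)\in(0,1]$. By (\ref{eq:two}), under $P_i$,
\[
\AUC_0=\frac12+\gamma\int_0^4\sigma(t/(ih))f(t)\,dt
=\frac{1+\gamma}2-\frac{i\,c_\sigma\delta}{8}.
\]
Both values are within $r$ of $a$, and they differ by $c_\sigma c_1r/8$.

Because $\sigma$ is odd, the functions $G_j$ of the two laws agree outside
$[-2h,2h]$. Inside, they differ by at most $\delta$. The denominators in
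Lemma~\ref{lem:4} are at least $(1-\gamma)/8$ there, since $f$ gives mass at
least $1/8$ to each of $[-2,-1]$ and $[1,2]$. By (\ref{eq:budget}), the quantity
in that lemma is at most
\[
\frac{Cnh\delta^2}{1-\gamma}
=C\max\left\{\frac{n\delta^3}{\gamma(1-\gamma)},
\frac{n\delta^{2+1/s}}{1-\gamma}\right\}\le Cc_1^2 .
\]
For small $c_1$, Lemma~\ref{lem:4} and (\ref{eq:lecam}) give (ii).

\medskip
(iii) Coverage follows from (i) and Markov's inequality. For $\zeta>0$ and
$x\ge0$, Young's inequality gives $(x/n)^{1/3}\le\zeta x+C_\zeta n^{-1/2}$ and
$(x/n)^\theta\le\zeta x+C_\zeta n^{-s/(s+1)}$. By subadditivity of these powers,
\[
r_n(b)\le(1+C_\zeta)r_n(a)+\zeta|b-a|\qquad\text{for }a,b\in[1/2,1].
\]
Take $a=\AUC_0$ and $\zeta=\alpha/(2C_1)$. Every $b$ in the confidence set then
satisfies $|b-a|\le2|\hat a-a|+C_\alpha r_n(a)$, and (i) bounds the expected
length. Conversely, under $P_1$ of (ii), any interval with the stated coverage
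contains the AUC values of both $P_1$ and $P_2$ with probability at least
$1/2-2\alpha$. $\square$

\pf{Proposition \ref{prop:1}}

Let $h=c_1n^{-1/(2s+1)}$ and $\Lambda=(1+\sigma)/2$. Take two strata, with $G_1$
uniform on $[-4,4]$ and
\[
1-G_2(t)=\{1-G_1(t)\}\exp\{-h^s\Lambda(t/h\pm1)\}.
\]
For either sign, the hazard of $G_2$ is at least that of $G_1$, and A2 and A3
hold. With the minus sign, $G_2(0)=G_1(0)$ and $\AUC_0=1/2$. With the plus sign,
$\Psi(0)=(1-e^{-h^s})/4$, so $\AUC_0-1/2$ has exact order $h^s$. The two
versions of $G_2$ agree outside $[-2h,2h]$. Inside, they differ by at most $h^s$
and the denominators in Lemma~\ref{lem:4} are at least $c$. The quantity in that
lemma is thus at most $Cnh^{2s+1}$, and (\ref{eq:lecam}) applies for small
$c_1$. For the last claim, note that $r_n(\AUC_0)=o(n^{-\theta})$ under both
laws. $\square$

\pf{Theorem \ref{thm:2}}

(i) By Lemmas~\ref{lem:2} and \ref{lem:3}, both $\Aw$ and $\As$ have risk at
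most $Cn^{-1/3}$. This is enough when $3\kappa/4<\rho<1-\kappa/L$.

If $\rho\le3\kappa/4$, then $D=F_1(1-F_1)/2-\psi(F_1)\ge\kappa/8$ on $I$, so
$\|D\|\ge\kappa/4$. By Markov's inequality, $\As$ is selected with probability
at most $CE\|\hat D'-D\|\le Cn^{-1/3}$. The selection is independent of $\As$,
so it adds at most $Cn^{-2/3}$ to the bound of Lemma~\ref{lem:2}.

If $1-\rho\le\kappa/L$, then $\|D\|\le\kappa/12$ by (\ref{eq:rho}) and A5. So
$\Aw$ is selected with probability at most $CE\|\hat D'-D\|$, and
Lemma~\ref{lem:3} completes the proof of (i).

\medskip
For (ii) and (iii), fix a smooth function $b\ge0$, not identically zero,
supported in $(0,1)$, with $b,|b'|,|b''|\le1$. Given disjoint intervals
$(x_i,x_i+h)\subset I$ of total length at least $1/8$, and a binary vector
$\omega$, let
\[
b_\omega(t)=\sum_i\omega_i\,b\{(t-x_i)/h\}.
\]
Suppose that laws $P_\omega$ have two properties. First, switching $\omega_i$
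changes $\AUC_t$ by at least $d\,b\{(t-x_i)/h\}$. Second, Lemma~\ref{lem:4}
applies to every such switch. Apply (\ref{eq:lecam}) at each $t$, average over
$\omega$ and integrate. It follows that every estimator has risk at least $cd$
under some $P_\omega$.

Let $x(t)=(t+4)/8$ on $[-4,4]$, so that $x(I)=[3/8,5/8]$. The margin $F_1$ will
be $x$ or $x+hb_\omega/16$. Both have density in $[1/16,3/16]$ and satisfy A2
and A5.

\medskip
(ii) Let $\gamma=\eps/2$, and take two strata with $\Psi=\gamma\Phi(F_1)$. Here
$\Phi$ is concave on $[0,1]$, vanishes at $0$ and $1$, and has $|\Phi'|\le1$.
Such a law is MLR, and $\rho=3\gamma\int\Phi\le\eps$ by (\ref{eq:rho}). On $I$
the denominators in Lemma~\ref{lem:4} are at least $1/16$. Put
$\Phi_0(q)=(q-q^3)/2$.

First perturb the time scale, taking $\Phi=\Phi_0$ and $F_1=x+hb_\omega/16$. By
(\ref{eq:two}), $\AUC_t=1/2+\gamma\{1+F_1(t)\}/8$, so we may take
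$d=\gamma h/128$. The quantity in Lemma~\ref{lem:4} is at most $Cnh^3$. The
choice $h=c_1n^{-1/3}$ gives the lower bound $c\eps n^{-1/3}$.

Next perturb the copula, taking $F_1=x$ and
$\Phi(q)=\Phi_0(q)+h^2b_\omega(8q-4)/64$. The added term has second derivative
at most $1$, and $\Phi_0''\le-9/8$ on its support. So $\Phi$ is concave. It
agrees with $\Phi_0$ near $0$ and $1$, so $|\Phi'|\le1$. We may take
$d=\gamma h^2/64$, and the quantity in Lemma~\ref{lem:4} is at most
$Cn\eps^2h^5$. The choice $h=c_1(n\eps^2)^{-1/5}\le c_1$ gives the lower bound
$c\eps^{1/5}n^{-2/5}$. This is at least $cn^{-1/2}$, and (ii) follows.

\medskip
(iii) Take $\ell=\max(16,\lceil\eta^{-1/2}\rceil)$ strata and
$F_1=x+hb_\omega/16$. Assign a patient with $F_1(T)\in(j/\ell,(j+1)/\ell]$ to
stratum $\ell-j$. Thus $G_{\ell-j}$ is $\ell F_1-j$ truncated to $[0,1]$. This
law is MLR, and wrongly ordered pairs occur only within a stratum. Writing
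$q=F_1(t)=(j+y)/\ell$ with $0\le y\le1$, we have
\[
D(t)=\frac{y(1-y)}{2\ell^2},\qquad
1-\AUC_t=\frac{y(1-y)}{2\ell^2q(1-q)} .
\]
By (\ref{eq:rho}), $1-\rho=\ell^{-2}\le\eta$. For $q\in[1/4,3/4]$ and
$y\in[1/8,3/8]$, the derivative of $1-\AUC_t$ with respect to $q$ is at least
$1/(2\ell)-2/\ell^2\ge1/(4\ell)$.

At least $\ell/8$ of the blocks $(j/\ell,(j+1)/\ell]$ lie in $x(I)$. For each of
them, the times with $\ell x(t)-j\in[1/8,3/8]$ form an interval of length
$2/\ell$. Let $h=c_1(n\ell)^{-1/3}$. Since $\ell^2\le Cn$, we have $h\le1/\ell$
for small $c_1$. We can therefore place intervals $(x_i,x_i+h)$ of total length
at least $1/8$ inside these sets. The function $F_1$ is increasing and equals
$x$ at their endpoints, so $y\in[1/8,3/8]$ on them for every $\omega$. Hence we
may take $d=h/(64\ell)$.

A switch changes a single $G_j$, by at most $\ell h/16$, at times where the
denominator in Lemma~\ref{lem:4} is at least $1/8$. The quantity in that lemma
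is at most $Cn\ell h^3=Cc_1^3$. The risk is therefore at least
$c\ell^{-4/3}n^{-1/3}\ge c\eta^{2/3}n^{-1/3}$, which is at least $c/n$.
$\square$

\pf{Lemma \ref{lem:1}}

Condition on the visit times, and suppose that $N\ge1$. The nodes in a group are
within $h$ of $0$ and at least $h/(2p)$ apart. Hence $\sum\alpha_i=1$,
$\sum|\alpha_i|\le C$ and $\sum\alpha_i^2\le C/N$. The weights reproduce
polynomials of degree $p-1$, so A3 and Taylor's formula give
\begin{equation}\label{eq:extrap}
\sup_m\Big|\sum_i\alpha_iF(W_i,m)-F(0,m)\Big|\le Ch^s .
\end{equation}
The same statements hold for the $\beta_j$. Before truncation, $\hat a_h-a$ is
the ratio of
\[
Z=\sum_{i,j}\alpha_i\beta_j\Delta_i(1-\Delta_j)(1_{[M_i>M_j]}-a)
\]
to the denominator in (\ref{eq:ah}).

\emph{Variance.} Since $W_i<0<W_j$, we have
$\Delta_i(1-\Delta_j)\le1_{[T_i\le0<T_j]}$. Each unweighted summand therefore
has second moment at most $a(1-a)\le\eta$. Summands with no common index are
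independent, so $\mathrm{var}(Z)\le C\eta/N$.

\emph{Bias from smoothness.} Let $\mu_u(dm)=\Pr(T\le u,M\in dm)$ and
$\nu_u(dm)=\Pr(T>u,M\in dm)$. Then
\[
EZ=\iint(1_{[m>m']}-a)\,\bar\mu(dm)\,\bar\nu(dm'),\qquad
\bar\mu=\sum\alpha_i\mu_{W_i},\quad\bar\nu=\sum\beta_j\nu_{W_j}.
\]
These signed measures have total variation at most $C$. By (\ref{eq:extrap}),
their distribution functions are uniformly within $Ch^s$ of those of $\mu_0$ and
$\nu_0$. Replacing them by $\mu_0$ and $\nu_0$ one at a time changes the
integral by at most $Ch^s$ and makes it zero. So $|EZ|\le Ch^s$.

\emph{Bias from monotonicity.} Let $\Pi$ be the law of $M$, and put
$\xi_u=\mu_u-F_1(u)\Pi$ and $\chi_u(m)=\xi_u((m,\infty))$. The measure $\xi_u$
has mass zero, and $|\xi_u|\le\Pi$. Condition A4 says that $\chi_u/F_1(u)$ is
nonincreasing in $u$ and that $\chi_u/\{1-F_1(u)\}$ is nondecreasing. The first
ratio tends to $0$ as $u\to\infty$, so $\chi_u\ge0$. For $u<v$ in $J$,
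\[
\frac{1-F_1(v)}{1-F_1(u)}\,\chi_u\le\chi_v\le\frac{F_1(v)}{F_1(u)}\,\chi_u .
\]
By A3, $F_1$ is Lipschitz on $J$. With A2 this gives
\begin{equation}\label{eq:relative}
|\chi_u(m)-\chi_0(m)|\le Ch\,\chi_0(m)\qquad\text{for }|u|\le h
\text{ and all }m.
\end{equation}
Put $H(u)=\int\chi_u\,d\Pi=\psi\{F_1(u)\}$. By (\ref{eq:auc}),
$H(0)=\eps F_1(0)\{1-F_1(0)\}$. In particular $\eps\ge0$.

The form $B(\mu,\nu)=\iint(1_{[m>m']}-\frac12)\mu(dm)\nu(dm')$ is antisymmetric
on measures without atoms, and $B(\xi_u,\nu)=\int\chi_u\,d\nu$. Since
$\nu_v=\{1-F_1(v)\}\Pi-\xi_v$ and $B(\xi_v,\xi_v)=0$,
\[
B(\mu_u,\nu_v)=F_1(u)H(v)+\{1-F_1(v)\}H(u)-\int(\chi_u-\chi_v)\,d\xi_v .
\]
For $|u|,|v|\le h$, (\ref{eq:relative}) shows that this is within $ChH(0)$ of
$H(0)$. The mean of a summand of $Z$ with visit times $u$ and $v$ is
$B(\mu_u,\nu_v)-\eps F_1(u)\{1-F_1(v)\}$. It is thus at most $C\eps h$ in
absolute value, and $|EZ|\le C\eps h$.

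\emph{Conclusion.} If $h_*$ is small, (\ref{eq:extrap}) shows that both factors
of the denominator in (\ref{eq:ah}) have mean at least $3\kappa/4$. By
Hoeffding's inequality, both exceed $\kappa/2$ except with probability
$2e^{-cN}$. In that case
\[
|\hat a_h-a|\le4\kappa^{-2}|Z|\le C_0\min(h^s,\eps h)+4\kappa^{-2}|Z-EZ|,
\]
where $C_0$ does not depend on $h_*$. By A1 and the binomial Chernoff bound,
$N\ge cnh$ except with probability $Ce^{-cnh}$. The exceptional events
contribute at most $Ce^{-cnh}\le C(nh)^{-2}$. Finally, decrease $h_*$ until
$C_0h_*\le1/4$. $\square$

\pf{Lemma \ref{lem:2}}

Let $e_n=\sup_m|\hat F_2(m)-F_2(m)|$. In this proof and the next we use
\begin{equation}\label{eq:margins}
Ee_n^2\le C/n,\qquad \sup_{t\in J}E\{\hat F_1(t)-F_1(t)\}^2\le Cn^{-2/3}.
\end{equation}
The first bound follows from the Dvoretzky--Kiefer--Wolfowitz inequality. For
the second, $F_1$ varies by at most $Cn^{-1/3}$ on a cell, and a cell contains
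at least $cn^{2/3}$ visits except with probability $\exp(-cn^{2/3})$.

By A6, $\psi$ is concave on $[0,1]$, and it vanishes at both ends. So
$0\le\psi\le2\int\psi=\rho/6$, and its Lipschitz constant on $[\kappa,1-\kappa]$
is at most $\rho/(6\kappa)$. Let $j$ be the least index with $\rho\le\eps_j$.
Some $\varphi_0\in\mathcal N_j$ is within $\delta_j$ of $\psi$, and
$\delta_j\le C(\rho^{1/5}n^{-2/5}+n^{-1/2})$.

We use Bronshtein's theorem \citep[see][Theorem 3.2]{gs}. For $0<\delta\le1$,
the concave functions on a subinterval of $[0,1]$ with supremum norm and
Lipschitz constant at most $1$ have a uniform $\delta$-net of size at most
$\exp(C\delta^{-1/2})$. Hence
$\pi_j\le C(\eps_j/\delta_j)^{1/2}+j+1\le C2^{2j/5}=Cn\delta_j^2$.

The next step is the complexity regularization argument of \cite{barron}.
Condition on the first quarter, and let $n'$ be the size of the second. The
response $Y=\Delta\{\hat F_2(M)-\frac12\}$ has a regression function $\tilde H$
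on $W$ with $|\tilde H-\psi(F_1)|\le e_n$. For a candidate $\varphi$ let
\[
X_\varphi=[Y-\varphi\{\hat F_1(W)\}]^2-\{Y-\tilde H(W)\}^2,
\]
with $X_\varphi=0$ if there is no visit in $J$. Its mean $d_\varphi^2$ is the
integral of $\{\varphi(\hat F_1)-\tilde H\}^2$ against the subdensity of $W$.
Also $|X_\varphi|\le4$ and $EX_\varphi^2\le16d_\varphi^2$. Since
$\sum_l|\mathcal N_l|e^{-\pi_l}\le1$, Bernstein's inequality and a union bound
show that, with probability at least $1-2e^{-z}$, the sample means satisfy
\[
|\bar X_\varphi-d_\varphi^2|\le d_\varphi^2/2+22(\pi_l+z)/n'
\qquad\text{for all }l\text{ and }\varphi\in\mathcal N_l .
\]
On this event the definition of $\hat\psi$ gives
$d_{\hat\psi}^2\le3d_{\varphi_0}^2+88(\pi_j+z)/n'$. Moreover,
$|\varphi_0(\hat F_1)-\tilde H|\le\delta_j+C\rho|\hat F_1-F_1|+e_n$. Integrating
over $z$ and using A1 and (\ref{eq:margins}), we obtain
\[
E\int_J\{\hat\psi(\hat F_1)-\psi(F_1)\}^2\le C(\delta_j^2+\rho^2n^{-2/3}).
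\]
By (\ref{eq:auc}),
$|\Aw-\AUC|\le C|\hat\psi(\hat F_1)-\psi(F_1)|+C\rho|\hat F_1-F_1|$, and the
lemma follows. $\square$

\pf{Lemma \ref{lem:3}}

Let $\eta=1-\rho\le2$. By (\ref{eq:rho}) and A5, $\|D\|\le C\eta$. Splitting
$\mathcal D$ according to whether $F_2(M')-F_2(M)$ exceeds $\sqrt\eta$, and
using (\ref{eq:swap}), gives $\Pr(\mathcal D)\le2\sqrt\eta$. By A1,
$\Pr(\Omega^c)\le2e^{-cn}$.

Fix $K$. On $\Omega$, let $\bar D_K(t)$ be the mean of $\hat D_K(t)$ given the
first quarter and all visit times. Under this conditioning the pairs $(T_i,M_i)$
in (\ref{eq:DK}) are independent copies of $(T,M)$. Then
$\|\hat D_K-D\|\le\Gamma_K+\Xi_K$, where
\[
\Gamma_K=1_\Omega\|\bar D_K-D\|+1_{\Omega^c}\|D\|,\qquad
\Xi_K=1_\Omega\|\hat D_K-\bar D_K\| .
\]

\emph{Bias.} Take $(T,M)$ and $(T',M')$ independent of the data, and write
$k=k(M,M')$. With expectation over this pair only,
\[
\bar D_K(t)=E\Big[1_{[M<M']}\,k^{-2}\sum_{i,j\le k}
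1_{[T\le W_{-i},\,T'>W_j]}\Big].
\]
So $0\le D(t)-\bar D_K(t)$, and the difference is at most the probability that
$\mathcal D$ occurs together with $W_{-k}<T\le t$ or $t<T'\le W_k$.

Fix the pair and the first quarter. The event $W_{-k}<T\le t$ implies that
$[T,t]\subset J$ contains fewer than $k$ visits. The number of visits there is
binomial with mean at least $cn(t-T)$. By the Chernoff bound, the probability of
this event has integral at most $Ck/n$ over $t$. The same holds on the right.
Hence $E\Gamma_K\le(C/n)E(k1_{\mathcal D})+Ce^{-cn}$.

Now $k\le K\{F_2(M')-F_2(M)\}+2Ke_n+2\sqrt K$. The variable $e_n$ is independent
of $\mathcal D$, and $KEe_n\le C\sqrt K$. By (\ref{eq:swap}),
\begin{equation}\label{eq:bias}
E\Gamma_K\le C\big(K\eta+\sqrt{K\eta}\,\big)/n+Ce^{-cn}.
\end{equation}

\emph{Variance.} Let $\phi_{ij}$ be the summands in (\ref{eq:DK}), and let
$O_i=(T_i,M_i)$. By the Hoeffding decomposition, the conditional variance of
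$\hat D_K(t)$ is at most
\[
\sum_iE\Big\{\sum_jE(\phi_{ij}\mid O_{-i})\Big\}^2
+\sum_jE\Big\{\sum_iE(\phi_{ij}\mid O_j)\Big\}^2+\sum_{i,j}E\phi_{ij}^2 .
\]
In each term we use $\Delta_{-i}(1-\Delta_j)\le1_{[T_{-i}\le t<T_j]}$. Since
$k^2\ge K$, the last sum is at most $D(t)/K$.

For the first sum, let $\nu_t(dm)=\Pr(T>t,M\in dm)$. At $O_{-i}=(T,M)$,
\[
\sum_jE(\phi_{ij}\mid O_{-i})\le1_{[T\le t]}
\int_{m'>M}\frac{1_{[i\le k(M,m')]}}{k(M,m')}\,\nu_t(dm').
\]
Square the integral and sum over $i$. The result is
\[
\iint_{m',m''>M}\frac{\nu_t(dm')\,\nu_t(dm'')}{\max\{k(M,m'),k(M,m'')\}}
\le2\int_{m'>M}\frac{\nu_t((M,m'])}{k(M,m')}\,\nu_t(dm').
\]
The window was chosen to make the last ratio small. Indeed,
\[
\nu_t((M,m'])\le\hat F_2(m')-\hat F_2(M)+2e_n
\le k(M,m')(1+2e_n\sqrt K)/K .
\]
So the first sum is at most $2(1+2e_n\sqrt K)D(t)/K$. The second sum has the
same bound, by exchanging cases and controls. As $\sqrt K\,Ee_n\le C$,
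integration over $I$ gives
\begin{equation}\label{eq:var}
E\,\Xi_K^2\le C\eta/K .
\end{equation}

\emph{Selection.} Let $j$ be the least index with $\eta\le2^j/n$. Then
$v_j\le C(\eta^{2/3}n^{-1/3}+n^{-1})$. Put
$X=\max_{l\ge j}(\|\hat D_{(l)}-D\|-v_l)_+$. Use $(x-v)_+\le x^2/v$ together
with (\ref{eq:bias}) and (\ref{eq:var}). This gives
\[
EX\le\sum_{l\ge j}\Big(E\Gamma_{K_l}+\frac{E\,\Xi_{K_l}^2}{v_l}\Big)
\le Cv_j\sum_{l\ge j}2^{-(l-j)/6}+Ce^{-cn}\log n\le Cv_j .
\]
If $\hat\jmath$ is the selected index, then
\[
\|\hat D-\hat D_{(j)}\|\le S_{\min(j,\hat\jmath)}+v_{\max(j,\hat\jmath)}
\le2(S_j+v_j).
\]
Also $\|\hat D_{(j)}-D\|\le v_j+X$, and so $S_j\le v_j+2X$. Hence
$\|\hat D-D\|\le5(v_j+X)$, which proves the bound for $\hat D$.

Finally, $|\As-\AUC|\le C|\hat D-D|+CD|\hat F_1-F_1|$. By (\ref{eq:margins}),
the last term contributes at most $C\eta n^{-1/3}\le C\eta^{2/3}n^{-1/3}$.
$\square$

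\pf{Lemma \ref{lem:4}}

The two laws give the same distribution to $(U,V,M)$. Given these variables, we
observe which of three cells contains $T$. If there is no visit in $J$, the cell
probabilities agree. If $W=u$ and the stratum is $j$, only the two cells next to
$u$ change, each by $|G_j(u)-\tilde G_j(u)|$. These cells contain $(-2,u]$ and
$(u,2]$, respectively. Since $(\sqrt y-\sqrt z)^2\le(y-z)^2/y$, the hypothesis
gives $\int(\sqrt{dP}-\sqrt{d\tilde P})^2\le1/(4n)$ for the laws $P,\tilde P$ of
one observation. This squared Hellinger distance is subadditive over independent
observations, and its square root bounds the total variation distance.
$\square$

\begin{thebibliography}{}

\bibitem[Barron(1991)]{barron}
Barron, A.~R. (1991).
\newblock Complexity regularization with application to artificial neural
networks.
\newblock In {\em Nonparametric Functional Estimation and Related Topics},
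pages 561--576. Kluwer, Dordrecht.

\bibitem[Beyene and El~Ghouch(2022)]{beyene}
Beyene, K.~M. and El~Ghouch, A. (2022).
\newblock Time-dependent ROC curve estimation for interval-censored data.
\newblock {\em Biometrical Journal}, {\bf 64}, 1056--1074.

\bibitem[D\'iaz-Coto {\em et~al.}(2020)]{diaz}
D\'iaz-Coto, S., Mart\'inez-Camblor, P., and Corral-Blanco, N.~O. (2020).
\newblock Cumulative/dynamic ROC curve estimation under interval censorship.
\newblock {\em Journal of Statistical Computation and Simulation}, {\bf 90},
1570--1590.

\bibitem[Goldenshluger and Lepski(2011)]{gl}
Goldenshluger, A. and Lepski, O. (2011).
\newblock Bandwidth selection in kernel density estimation: oracle inequalities
and adaptive minimax optimality.
\newblock {\em Annals of Statistics}, {\bf 39}, 1608--1632.

\bibitem[Groeneboom {\em et~al.}(2008)]{gmw}
Groeneboom, P., Maathuis, M.~H., and Wellner, J.~A. (2008).
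\newblock Current status data with competing risks: consistency and rates of
convergence of the MLE.
\newblock {\em Annals of Statistics}, {\bf 36}, 1031--1063.

\bibitem[Groeneboom and Wellner(1992)]{gw}
Groeneboom, P. and Wellner, J.~A. (1992).
\newblock {\em Information Bounds and Nonparametric Maximum Likelihood
Estimation}.
\newblock Birkh\"auser, Basel.

\bibitem[Guntuboyina and Sen(2013)]{gs}
Guntuboyina, A. and Sen, B. (2013).
\newblock Covering numbers for convex functions.
\newblock {\em IEEE Transactions on Information Theory}, {\bf 59}, 1957--1965.
arXiv:1204.0147.

\bibitem[Heagerty {\em et~al.}(2000)]{heagerty}
Heagerty, P.~J., Lumley, T., and Pepe, M.~S. (2000).
\newblock Time-dependent ROC curves for censored survival data and a diagnostic
marker.
\newblock {\em Biometrics}, {\bf 56}, 337--344.

\bibitem[Jacqmin-Gadda {\em et~al.}(2016)]{jac}
Jacqmin-Gadda, H., Blanche, P., Chary, E., Touraine, C., and Dartigues, J.
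(2016).
\newblock Receiver operating characteristic curve estimation for time to event
with semicompeting risks and interval censoring.
\newblock {\em Statistical Methods in Medical Research}, {\bf 25}, 2750--2766.

\bibitem[Li and Ma(2011)]{lima}
Li, J. and Ma, S. (2011).
\newblock Time-dependent ROC analysis under diverse censoring patterns.
\newblock {\em Statistics in Medicine}, {\bf 30}, 1266--1277.

\bibitem[Nelsen(2006)]{nelsen}
Nelsen, R.~B. (2006).
\newblock {\em An Introduction to Copulas}, 2nd edition.
\newblock Springer, New York.

\bibitem[Plancade(2013)]{plancade}
Plancade, S. (2013).
\newblock Adaptive estimation of the conditional cumulative distribution
function from current status data.
\newblock {\em Journal of Statistical Planning and Inference}, {\bf 143},
1466--1485. arXiv:1110.5927.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009).
\newblock {\em Introduction to Nonparametric Estimation}.
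\newblock Springer, New York.

\bibitem[Wu {\em et~al.}(2018)]{wu}
Wu, Y., Wang, X., Lin, J., Jia, B., and Owzar, K. (2018).
\newblock Predictive accuracy of markers or risk scores for interval censored
survival data.
\newblock arXiv:1806.01760. Journal version: {\em Statistics in Medicine},
{\bf 39} (2020), 2437--2446.

\end{thebibliography}
\end{document}
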